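# Linear Programs as Multicommodity Flows on Few Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

The first part of this paper shows that a system of linear equations of size $M$, with integer data and bounded variables, can be encoded in nearly linear time as an $s$-commodity flow problem on $O((M\log s)/s)$ vertices, for any $2\le s\le\sqrt{M\log M}$. Flows correspond one to one to solutions, and each variable is a flow value plus an integer. Earlier encodings use order $M$ vertices. The second part shows that, in the worst case, encodings of this kind with distinct terminals need $\Omega(M/s+\sqrt{M\log M})$ vertices. The construction is thus optimal within $O(\log s)$ throughout its range, and within a constant at the top. The worst-case subdeterminant of the $s$-commodity constraint matrix on $v$ vertices is shown to be $2^{\Theta(sv)}$, for $s$ between 2 and a constant fraction of $v$.

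## 1. Encoding Linear Programs

### 1.1. Introduction

This part concerns two feasibility problems. A *network* is a simple directed graph with $v$ vertices, $e$ edges, and non-negative integer capacities $c(a)$. It has $s$ commodities with non-negative integer demands $f_h$, and the $2s$ terminals $S_h,T_h$ are distinct.

**Problem MF.** Find flows $x_h$ of value $f_h$ from $S_h$ to $T_h$, $h=1,\dots,s$, such that

$$x_h(a)\ge0,\qquad \bar x(a):=\sum_h x_h(a)\le c(a)\qquad\text{for every edge } a .$$

We call $\bar x(a)$ the *load*. In an undirected network an edge has variables for both directions, and both count towards its load. Capacities never depend on the commodity.

**Problem LP.** Given integer $A,b$ and $l\le u$, find $y$ such that

$$Ay=b,\qquad l\le y\le u .$$

Its *size* $M$ is the number of rows and columns of $A$ plus the total number of bits in the non-zero entries of $A$. Let $X\ge2$ bound the absolute values of the data. Logarithms are to base 2.

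Kapoor and Vaidya [12] eliminate the capacity constraints of Problem MF and work with matrices of order about $sv$. The same elimination underlies the algorithm of van den Brand and Zhang [3]. These matrices come from $s$ copies of a single graph, so one might expect them to be much simpler than their order suggests. We ask whether $sv$ is the true size of the problem: how large a linear program fits into $v$ vertices and $s$ commodities?

Itai [10] reduced linear programming to two-commodity flow, and De Loera and Onn [4] represented all rational polytopes as three-way transportation polytopes. The closest result is that of Ding, Kyng and Zhang [5], who use two commodities and $O(M)$ vertices and also control the error. It shows that a network holds a program of size $\Omega(v)$. We raise this to $\Omega(sv/\log s)$.

Say that one list of linear constraints *represents* another if some map takes the solutions of the first bijectively onto those of the second, and computes each variable of the second as one variable of the first plus an integer constant. The relation is transitive. An *$\epsilon$-solution* is a vector that violates each constraint by at most $\epsilon$.

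**Theorem 1.** *Let $2\le s\le\sqrt{M\log M}$. Every instance of Problem LP of size $M$ is represented by an acyclic network with at most $s$ commodities and*

$$v=O\Big(\frac{M\log s}{s}\Big),\qquad e=O(M\log s).$$

*Its capacities and demands are at most $(MX)^{O(1)}$, and it is constructed deterministically in $M\log^{O(1)}M$ arithmetic operations. The representing map takes $\epsilon$-solutions to $(MX)^{O(1)}\epsilon$-solutions. For $s\ge3$ the same holds with an undirected network.*

For example, a dense $k\times k$ system with entries $0,\pm1$ fits on $O(k\sqrt{\log k})$ vertices. Part 2 shows that this bound cannot be improved in terms of $M$.

To *solve* either problem will mean to find an $\epsilon$-solution or to report correctly that there is no exact solution.

**Corollary 1.** *Fix $0\le\delta\le1$ and $\gamma\ge1$, and ignore factors polylogarithmic in the size, the data and $1/\epsilon$. If Problem MF on acyclic networks with at most $\max(2,v^\delta)$ commodities can be solved in time $v^{(1+\delta)\gamma}$, then Problem LP can be solved in time $M^\gamma$.*

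The reduction of [5] gives this conclusion from a running time of $v^\gamma$. The algorithm of Jiang, Kyng and Zöcklein [11] gives the bound $M^{\omega+o(1)}$ for Problem LP, where $\omega$ is the matrix multiplication exponent. By the corollary, a flow algorithm with running time $s^{\omega-\eta}v^{\omega}$, for any fixed $\eta>0$, would improve on that bound.

The main difficulty is as follows. With two extra vertices an edge can be reserved for any chosen set of commodities. We need order $M$ edges, each reserved for its own pair of commodities, and cannot afford vertices for them. We show that a single linear equation makes all these reservations at once, and that the equation can be imposed on edges shared by all commodities.

Section 1.2 introduces an intermediate problem. Sections 1.3 and 1.4 give the construction, section 1.5 bounds its size, and section 1.6 treats approximate solutions.

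### 1.2. Reducing schemes to networks

A *scheme* is a directed multigraph in which each commodity must form a circulation. Flow values may be negative. The edges are of two sorts.

1. A *gated* edge has integer bounds $l_h(a)\le x_h(a)\le u_h(a)$ for each $h$. It may also be *tied*, which adds the constraint $\bar x(a)=0$.
2. A *plain* edge has integer lower bounds $x_h(a)\ge l_h(a)$ and the constraint $\bar x(a)\le0$.

The plain edges must form a simple acyclic graph. We require $l_h\le u_h$ on gated edges, $\sum_h l_h\le0$ on plain and tied edges, and $\sum_h u_h\ge0$ on tied edges.

A gated edge is *closed* to $h$ if both its bounds for $h$ are zero. This is the default. It is *open* to $h$ if the bounds are $\pm W$ for a sufficiently large integer $W$.

The first lemma shows that plain edges cost no vertices. It uses the classical conversion of a capacitated edge to transportation form [6].

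**Lemma 1.** *A scheme with $s$ commodities, $v_0$ vertices, $e_1$ gated edges and $e_2$ plain edges is represented by an acyclic network with $s$ commodities, $v=v_0+2e_1+2s$ vertices and at most $3e_1+e_2+sv$ edges.*

**Proof.** Substitute $z_h=x_h-l_h$. Conservation now prescribes an integer net outflow $d_h(w)$ at each vertex $w$. A plain edge becomes an ordinary edge of capacity $-\sum_h l_h$.

For a gated edge $a=(w,w')$ put $m_h=u_h-l_h$. Replace it by the edges

$$(w,a^-),\qquad (a^+,a^-),\qquad (a^+,w'),$$

where $a^\pm$ are new vertices with $d_h(a^\pm)=\pm m_h$. Conservation forces the three flows to be $z_h$, $m_h-z_h$ and $z_h$. Their non-negativity expresses the bounds. Give all three edges capacity $\sum m_h$. If $a$ is tied, give the first two the capacities $-\sum l_h$ and $\sum u_h$ instead. These express $\bar x(a)\le0$ and $\bar x(a)\ge0$.

Finally add terminals. Join $S_h$ to each $w$ with $d_h(w)>0$, and join each $w$ with $d_h(w)<0$ to $T_h$, with capacity $|d_h(w)|$. Let $f_h$ be the total capacity at $S_h$, which equals that at $T_h$. Commodity $h$ must fill these edges, so they enforce the prescribed outflows.

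The network is acyclic: order the sources first, then the $a^+$, the old vertices, the $a^-$, and the sinks. ■

The next lemma adds linear equations on loads. Its method is essentially that of Itai [10].

**Lemma 2.** *Consider a scheme together with an integer system $A'z=0$, $l'\le z\le u'$, in which some variables are required to equal the loads of distinct untied gated edges. Let $m$ be the number of variables $z_k$ plus the sum of the absolute values of the entries of $A'$. The combined constraints are represented by a scheme with two more commodities and $O(m)$ more vertices and gated edges.*

**Proof.** Call the new commodities $\alpha$ and $\beta$. Write each equation as a sum of terms $\pm z_k$, with repetitions. For each term create a tied edge, with new endpoints, open to $\alpha$ and $\beta$. If $z_k$ is the load of an edge, subdivide that edge into three with the same bounds, tie the middle one, and open it to $\alpha$.

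For each $k$, join the term edges of $z_k$ into a cycle by new edges open only to $\alpha$. If $z_k$ has a middle edge, the cycle also traverses it, backwards. Put the bounds of $z_k$ on one of the joining edges. Then $\alpha$ has a single value around the cycle, which we take as $z_k$. The ties say that $z_k$ equals the designated load, and that $\beta$ has value $-z_k$ on each term edge of $z_k$.

For each equation add two vertices $w,w'$. Using edges open only to $\beta$, place each positive term edge on its own path from $w$ to $w'$, and each negative one on its own path from $w'$ to $w$. Conservation of $\beta$ at $w$, and at $w'$, is the given equation.

On plain edges give $\alpha$ and $\beta$ the lower bound zero. All gated edges at old vertices are closed to them. On the plain edges they are therefore non-negative circulations in an acyclic graph, and so vanish. All new flow values are determined by $z$ and the old flow. ■

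The last lemma of this section is the fractional form of an observation of Vygen [14].

**Lemma 3.** *An acyclic network is represented by an undirected network with one more commodity, two more vertices and at most $v$ more edges.*

**Proof.** In every solution the slack $c-\bar x$ has the same net outflow $d_0(w)$ at $w$, an integer computed from the data. Attach terminals for a commodity $0$ with these outflows, as in Lemma 1. The graph is still acyclic, and $c$, viewed as a flow, now has the same net outflows as all commodities together.

Let $\theta(a)\ge1$ be the increase along $a$ of a topological numbering. For an undirected solution let $z^+(a)$ and $z^-(a)$ be the forward and backward loads. Then $c-z^++z^-$ is a circulation, so

$$\sum_a\theta(a)\big[(c(a)-z^+(a)-z^-(a))+2z^-(a)\big]=0 .$$

All terms are non-negative. Hence all flow moves forward and every edge is full. Commodity $0$ alone uses the new edges, and it equals the slack on the old ones. Conversely, every directed solution extends in this way. ■

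### 1.3. Distributing the program over the commodities

As shown in the Appendix, we may assume the standard form

$$Ay=0,\qquad l\le y\le u,$$

with $O(M)$ rows and variables and with all bounds in $[-U,U]$, where $U=(MX)^{O(1)}$. Here $A$ has entries $0,\pm1$, each row has at most three non-zeros, and each column has at most two entries $+1$ and at most one entry $-1$.

We first rewrite this system in terms of *links*, which will become the plain edges. A link $\lambda$ has two *ends*, its tail and its head, and an unknown value $\xi(\lambda)$.

Each variable $y_k$ gets three *inner* links $\lambda_1,\lambda_2,\lambda_3$. Each non-zero $A_{rk}$ gets an *outer* link, whose *partner* is an inner link of $y_k$. The entries $+1$ take distinct partners from $\lambda_1,\lambda_3$, and the entry $-1$ takes $\lambda_2$. The interval $[l_\lambda,u_\lambda]$ of a link is $[l_k,u_k]$ for $\lambda_2$, and $[-U,U]$ otherwise.

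A *joint* is a set of at most three ends, and stands for the equation that the values of their links sum to zero. There are two kinds.

- **First kind:** for each variable, the tails of $\lambda_2$ and $\lambda_3$; for each row, the tails of its outer links.
- **Second kind:** for each variable, the tails of $\lambda_1$ and $\lambda_2$; for each outer link, its head and the head of its partner.

An end lies in at most one joint of each kind. With $y_k=\xi(\lambda_2)$, the joints say that $\xi(\lambda_1)=\xi(\lambda_3)=-y_k$, that the outer links have values $A_{rk}y_k$, and that $Ay=0$. So the joints and intervals represent the standard form.

Each end has an *owner*. The tail of an outer link is owned by its row, and every other end by its variable. An owner has at most three tails and six heads. We spread the owners out with the following lemma.

**Lemma 4.** *Suppose each of a set of items has a list of at most $k$ keys, repetitions allowed, and each key occurs at most $D$ times in all. The items can be placed in $n$ bins so that each key occurs at most $kD/n+k$ times in each bin.*

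**Proof.** Place the items one at a time. Call a bin full for a key if the key occurs there more than $kD/n$ times. Fewer than $n/k$ bins are full for any key. Hence some bin is full for none of the keys of the next item, and we put the item there. ■

For constant $k$ such a bin is found in $O(\log n)$ dictionary operations by a device from [2]. Store for each key the non-zero counts of full bins in dyadic intervals, and always descend into a half whose length exceeds the sum of the item's counts.

Fix a power of two $n\ge2$, put $R=\log n$, and assume $n^2R\le M$. Let $B$ be a multiple of $R$ between $M/n^2$ and $2M/n^2$. We make three assignments.

1. Give the variables *second indices* $j\in\{1,\dots,n\}$ in cyclic order. A link inherits the second index of its variable. Each index then occurs on $O(M/n)$ links.
2. Give the owners *first indices* $i\in\{1,\dots,n\}$ by Lemma 4. The keys of an owner are the second indices of the links whose tails it owns. A link inherits the first index of the owner of its tail, and $(i,j)$ is its *type*. Each type occurs on $O(M/n^2)$ links.
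3. Place the owners in $B$ *blocks* by Lemma 4, the keys being the types of the ends they own. Each block then has at most $C$ ends of any one type, for an absolute constant $C$.

Name the blocks $(g,\rho)$, where $1\le g\le B/R$ and $1\le\rho\le R$. The blocks with the same $g$ form a *group*.

There are $2nR$ commodities, one for each kind (first or second), index in $\{1,\dots,n\}$, and copy $\rho$. An owner in block $(g,\rho)$ uses copy $\rho$ of its indices. The two *own commodities* of a link are the first commodity of the owner of its tail and the second commodity of its variable.

All ends in a joint have the same owner, and their links share that owner's commodity of the joint's kind. We call it the commodity of the joint.

A link of type $(i,j)$ has tail *position* $p=j-2i$ and head position $q=j-i$. Thus

$$i=q-p,\qquad j=2q-p,\qquad |p|,|q|\le2n. \tag{1}$$

A *label* consists of a side (tail or head), a position in $[-2n,2n]$, and a number in $\{1,\dots,C\}$. Each block has one vertex, called a *port*, for each label. Attach each end to a port of its owner's block with the correct side and position, giving different ports to ends of the same type. Since a position and either index determine the type, we have:

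> $(*)$ The links at a port have distinct first indices and distinct second indices.

By (1), two links between the same two ports would have the same type. So the links form a simple graph, directed from tail ports to head ports.

Make each link a plain edge. Its lower bounds are $l_\lambda$ for its first commodity, $-u_\lambda$ for its second, and zero for all others. Call a flow *clean* if every link has load zero and carries only its own commodities. In a clean flow these have values $\xi(\lambda)$ and $-\xi(\lambda)$, and the lower bounds say that $l_\lambda\le\xi(\lambda)\le u_\lambda$.

### 1.4. Routing and pricing the links

We now add gated edges that enforce the joints and make every flow clean. Cleanness will come from quadratic prices. The use of a strictly convex cost to force an assignment is classical [8].

Let $K=24n^2$. Define the tail price $F_h$, the head price $G_h$ and the penalty $\phi_h$ of a commodity as follows.

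| Commodity $h$ | $F_h(p)$ | $G_h(q)$ | $\phi_h(p,q)$ |
|---|---|---|---|
| first kind, index $i$ | $K-2(i+p)^2$ | $K-2q^2+4iq$ | $2(i+p-q)^2$ |
| second kind, index $j$ | $K-(j+p)^2$ | $K-4q^2+4jq$ | $(j+p-2q)^2$ |

The prices are integers in $[0,2K]$. Expanding the squares gives, for both kinds,

$$F_h(p)+G_h(q)=\psi(p,q)-\phi_h(p,q),\qquad \psi(p,q)=2K-4pq\ge1. \tag{2}$$

By (1), the penalty of $h$ on a link is zero exactly when the index of $h$ equals the link's index of the same kind. Otherwise it is at least 1. The price of $h$ at a label is $F_h$ or $G_h$, according to the side, evaluated at the position.

**Trunks.** For each label and each $g=0,1,\dots,B/R$ build a *trunk*. This is a series of $\tau=\lceil\log(2K+1)\rceil$ stages, each consisting of two parallel gated edges marked 0 and 1. At stage $t=0,\dots,\tau-1$, the only edge open to $h$ is the one marked with bit $t$ of the price of $h$ at that label.

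**Feeders.** Join each port of block $(g,\rho)$ by two gated edges to the near ends of trunks $g$ and $0$ of its label. Feeders and trunks point towards tail ports and away from head ports. Let $h$ be an own commodity of a link at the port; by $(*)$ there is only one such link. If this end of the link lies in a joint of the kind of $h$, open the feeder to trunk $g$ to $h$. Otherwise open the feeder to trunk $0$.

**Switches.** Identify the far ends of all trunks numbered $0$ into one vertex $o$. For the other trunks we use the following theorem [1, 15]. If $P$ is a power of two, there is a graph with $P$ inputs, $P$ outputs and $O(P\log P)$ edges in which every one-to-one map from a set of inputs to outputs is realized by vertex-disjoint paths. The paths avoid all other inputs and outputs, and are found in $O(P\log P)$ steps.

For each group $g\ge1$ take one such graph of gated edges, with $P=O(n)$ at least three times the number of labels. Identify the far ends of the trunks of $g$ with distinct inputs, and merge the outputs in disjoint triples.

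Fix a commodity $h$ of copy $\rho$. Its joints in group $g$ all lie in block $(g,\rho)$. By $(*)$ their ends occupy distinct ports, and hence feed distinct trunks. Give each of these joints its own triple, route its trunks to that triple by disjoint paths, and open exactly these paths to $h$.

**The price equation.** Let $Z_t$ be the sum, over all trunks, of the load on the edge marked 1 at stage $t$. We impose

$$\sum_{t=0}^{\tau-1}2^tZ_t=0. \tag{3}$$

**Lemma 5.** *A solution of the scheme satisfies (3) if and only if it is clean.*

**Proof.** A commodity has the same value at every stage of a trunk. So the trunk contributes to (3) the sum over $h$ of this value times the price of $h$. Both trunks of a port have the label of the port. Conservation at the ports and at the near ends of the trunks therefore turns the left side of (3) into $\sum_{\lambda,h}(F_h(p_\lambda)+G_h(q_\lambda))\,x_h(\lambda)$. By (2) this equals

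$$\sum_\lambda\psi(\lambda)\,\bar x(\lambda)-\sum_{\lambda,h}\phi_h(\lambda)\,x_h(\lambda). \tag{4}$$

Own commodities have penalty zero, so (4) vanishes on a clean flow.

Conversely, every link has $\bar x(\lambda)\le0$, and $x_h(\lambda)\ge0$ whenever $\phi_h(\lambda)\ne0$. If (4) vanishes, then all loads on links are zero, and $x_h(\lambda)=0$ whenever $\phi_h(\lambda)\ne0$.

It remains to treat a commodity $h$ that is a different copy of an own commodity of $\lambda$. By $(*)$, $h$ is not an own commodity of any link at the tail port of $\lambda$. Both feeders of that port are thus closed to $h$. The values of $h$ on the links leaving the port are non-negative and sum to zero, so they all vanish. ■

**Lemma 6.** *The scheme together with (3) represents the standard form.*

**Proof.** By Lemma 5 we need only decide which values $\xi$ in the given intervals extend to a clean solution.

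The gated edges open to $h$ form a forest. There is one tree for each joint of $h$, and its ports are those of the ends in the joint. One further tree contains $o$ and all remaining ports at which $h$ is an own commodity. The other trees are trunks attached to no port.

The values of $h$ on the links extend to a circulation exactly when the net amount they deliver to each tree is zero, and the extension is then unique. The ends in a joint are all tails or all heads, so for its tree this condition is the equation of the joint. The condition for the tree of $o$ follows from the others, because the amounts delivered to all trees sum to zero. The values in the extension are $O(MU)$, so $W=O(MU)$ suffices.

Thus solutions correspond one to one to vectors $\xi$ that satisfy the joints and intervals. The variable $y_k$ is the value of the first commodity on its link $\lambda_2$. ■

### 1.5. Algorithm

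The construction is summarized below.

```
ALGORITHM ENCODE
Begin
  Put Problem LP in standard form.
  If s < 6 then apply Lemma 2 to this system and the empty scheme
  else Begin
    n := the largest power of two with
         2n log n + 2 <= s  and  n^2 log n <= M
    Form the links and joints; assign indices, blocks and ports.
    Add the trunks, feeders and switches.
    Impose equation (3) by Lemma 2.
  end
  Convert the scheme to a network by Lemma 1.
end
```

For $s<6$ this gives two commodities and $O(M)$ vertices, which is the bound of [5]. Let $s\ge6$. Then $n=2$ meets both conditions. Also $s\le\sqrt{M\log M}$ implies $s/\log s=O(\sqrt{M/\log M})$, so $n=\Omega(s/\log s)$.

There are $O(Bn)$ ports and feeders. The trunks and switches have total size $(B/R+1)\cdot O(n\log n)=O(Bn)$. The factor $\log n$ disappears because $R$ blocks share each switch.

To apply Lemma 2, write (3) in Horner form,

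$$z_0=z_\tau=0,\qquad z_t=2z_{t+1}+Z_t\quad(0\le t<\tau),$$

with each $Z_t$ written out as a sum of loads. The variables can be given redundant bounds of magnitude $(MX)^{O(1)}$. This system has $m=O(Bn)$.

The scheme now has $2nR+2\le s$ commodities, $O(M)$ plain edges, and $O(Bn)=O(M/n)$ vertices and gated edges. Since $nR\le M/n$, Lemma 1 gives

$$v=O(M/n)=O((M\log s)/s),\qquad e=O(M+sv)=O(M\log s).$$

Routing all commodities through all switches takes $O((B/R)\cdot nR\cdot n\log n)=O(M\log n)$ steps. The other steps are also nearly linear, since only two lower bounds on each link are non-zero. For an undirected network, run the algorithm with $s-1$ in place of $s$ and apply Lemma 3.

### 1.6. Precision of approximate solutions

To complete the proof of Theorem 1 we follow an $\epsilon$-solution back through the construction. The passage from a flow to a solution of the standard form uses two kinds of deduction.

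(i) Constraints are added with multipliers of magnitude $M^{O(1)}$.

(ii) From $\sum_k\mu_kz_k=0$, where $z_k\ge0$ and $1\le\mu_k\le M^{O(1)}$, we infer that every $z_k$ is zero.

Each involves $M^{O(1)}$ terms. If the premises hold within $\eta$, the conclusion holds within $M^{O(1)}\eta$. For (ii) the explicit bound is $-\eta\le z_k\le(1+\sum\mu_k)\eta$. The deductions are used as follows.

- Lemma 3 uses (i) to obtain its displayed equation, and (ii) on that equation and at the new terminals.
- Lemma 1 uses (ii) at the terminals of each $h$, the terms being the slacks and the flows of other commodities. It then uses (i) for each gated edge and each old vertex.
- Lemma 2 uses (i) and (ii) on the plain edges, with multipliers from a topological numbering. It then uses (i) along each cycle and for each equation.
- Equation (3) follows from the Horner form by (i), with multipliers $2^t=O(n^2)$.
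- Lemma 5 uses (i) to obtain (4), and (ii) on (4) and at the tail ports.
- Lemma 6 uses (i), summing conservation over the tree of each joint. The equations $Ay=0$ follow from the joints by (i).

These deductions are nested to constant depth, so the error in the standard form is $M^{O(1)}\epsilon$. The Appendix loses a further factor $O(M^2X)$. This proves Theorem 1. ■

For Corollary 1 take $s=\max(2,\lfloor M^{\delta/(1+\delta)}\rfloor)$, and add isolated vertices if necessary so that $v\ge M^{1/(1+\delta)}$. Then $s\le\max(2,v^\delta)$ and $v^{1+\delta}=O(M\log^2M)$. Solve the flow problem to accuracy $\epsilon/(MX)^{O(1)}$. ■

## 2. Determinants and Lower Bounds

### 2.1. Introduction

Write Problem MF as

$$Hz=d,\qquad z\ge0,$$

where $z$ consists of the flow variables and one slack for each edge. The matrix $H$ has $sv$ conservation rows and $e$ capacity rows.

Both the running time and the precision in [12] are proportional to a parameter $L$. It is the sum of the logarithms of the largest subdeterminant, the total capacity and the number of variables. Applying the two-commodity reductions to a chain of doublings gives subdeterminants $2^{\Omega(v)}$. The following theorem determines the worst case.

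**Theorem 2.** *(a) For every directed or undirected network, all subdeterminants of $H$ are at most $2^{sv}$ in absolute value.*

*(b) There is a constant $c_0$ such that, for $2\le s\le v/c_0$, some acyclic network with at most $s$ commodities, at most $v$ vertices and capacities $O(s)$ has exactly one solution. In it, one edge carries a single commodity, with value $1+2^{-N}$ where $N=\Omega(sv)$. Consequently $H$ has a subdeterminant of absolute value at least $2^N$.*

The matrix of [12] is a submatrix of $H$ for the network with return edges $(T_h,S_h)$, bordered by a row of ones and a column of capacities. Expansion along the border gives $L=O(sv)$ when capacities and demands are polynomially bounded. The flow in (b) is a basic solution of their conservation and capacity equations, so Cramer's rule gives $L\ge N$. For such data and $2\le s\le v/c_0$, the worst-case value of $L$ is thus $\Theta(sv)$.

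The *metric cone* on $v$ points consists of the non-negative functions on pairs of points that satisfy all triangle inequalities.

**Corollary 2.** *The largest entry of a primitive integer vector on an extreme ray of the metric cone on $v$ points is $2^{\Theta(v^2)}$.*

**Theorem 3.** *For all large $M$ there are instances of Problem LP of size at most $M$ such that every directed or undirected network representing them has (a) $sv=\Omega(M)$, and respectively (b) $v=\Omega(\sqrt{M\log M})$.*

With Theorem 1, this shows that the number of vertices needed to represent all programs of size $M$ is $\Theta(\sqrt{M\log M})$. Section 2.2 proves the two parts (a), section 2.3 proves Theorem 2(b) and Corollary 2, and section 2.4 proves Theorem 3(b).

### 2.2. Bounding the determinants

The argument for Theorem 2(a) is elementary and may be folklore. Take a non-singular submatrix with $r$ capacity rows and $r'\le sv$ conservation rows. Let its capacity rows contain $k_1,\dots,k_r\ge1$ ones. These rows have disjoint supports, so $\sum k_t\le r+r'$.

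Expansion along the capacity rows gives $\prod k_t$ terms. Up to sign, each is a minor of the conservation rows, which are totally unimodular. Hence the absolute value of the determinant is at most

$$\prod_t k_t\le2^{\sum(k_t-1)}\le2^{r'}\le2^{sv}.\qquad■$$

For Theorem 3(a), take the system $y_{t+1}=2y_t$ for $0\le t<k$, with $y_k=1$ and $0\le y\le1$. It has size $O(k)$ and one solution, in which $y_0=2^{-k}$. A representing network has one solution, which is therefore basic, and one of its values has denominator $2^k$. By Cramer's rule $2^k\le2^{sv}$. ■

### 2.3. Forcing large denominators

Applying Theorem 1 to this chain would lose a factor $\log s$ in the exponent. We avoid the loss by laying out the chain so that it needs no trunks or switches.

Let $n=\lfloor s/2\rfloor$, $m=\lfloor v/c_0\rfloor$ and $N=nm$. Use commodities $\alpha_g,\beta_g$ for $1\le g\le n$. In this section an open edge has bounds $\pm1$.

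For $1\le p\le m$ take a hexagon of gated edges on vertices $w_{p,1},\dots,w_{p,6}$. Its edges are alternately open to all the $\alpha_g$ and to all the $\beta_g$. For $1\le q\le m+2n+1$ take a *pair* of vertices $w'_{q,0},w'_{q,1}$. For every $g$, $p$ and $k$, add a plain link from $w_{p,k}$ to $w'_{q,\,k\bmod2}$, where

$$q=p+2g\quad(k=1,2),\qquad q=p+2g+1\quad(k=3,4,5,6).$$

Its own commodities $\alpha_g,\beta_g$ have lower bound $-1$, and all others have lower bound zero. The links form a simple acyclic graph.

The links of $g$ reach the pairs from $q=2g+1$, its *first* pair, to $q=m+2g+1$, its *last* pair. At each of these two pairs add an edge from $w'_{q,0}$ to $w'_{q,1}$, open to $\beta_g$.

Next take gated edges $a_0,\dots,a_n$ with new endpoints. At the first pair of $g$, join $w'_{q,0}$ to $w'_{q,1}$ by a path of three edges, open to $\alpha_g$, whose middle edge is $a_{g-1}$. Do the same at the last pair with $a_g$. Tie $a_1,\dots,a_{n-1}$, and set both bounds of $\alpha_n$ on $a_n$ to $(-1)^{N-1}$.

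**Lemma 7.** *This scheme has exactly one solution, and in it $\alpha_1$ has value $2^{-N}$ on $a_0$.*

**Proof.** The gated edges available to a commodity never connect two different hexagons or pairs. So its total value on the links at any one hexagon or pair is zero.

For $h\in\{\alpha_g,\beta_g\}$ put

$$\phi_h(p,q)=(q-p-2g)(q-p-2g-1),\qquad\psi(p,q)=K'-2pq,$$

where $K'$ is large enough to make $\psi$ positive. The penalty $\phi_h$ is zero on the links of $g$ and positive on all other links. Moreover $\psi-\phi_h$ is a function of $(h,p)$ plus a function of $(h,q)$. Expression (4) therefore vanishes, and the flow is clean as in Lemma 5.

Fix $g$ and $p$, and let $\xi_k$ be the value of $\alpha_g$ on its link at $w_{p,k}$. The six edges of the hexagon give $\xi_k+\xi_{k+1}=0$ cyclically. Thus $\xi_k=(-1)^kt_{g,p}$ for some number $t_{g,p}$.

For $p<m$, conservation at the pair $p+2g+1$ reads $2t_{g,p}+t_{g,p+1}=0$. Commodity $\alpha_g$ has value $t_{g,1}$ on $a_{g-1}$ and $2t_{g,m}$ on $a_g$, so the ties read $2t_{g,m}+t_{g+1,1}=0$. The $N$ numbers $t_{g,p}$, in lexicographic order, thus form a geometric progression with ratio $-2$. The condition on $a_n$ gives $t_{1,1}=2^{-N}$.

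This determines every flow value. The values satisfy all the equations and lie in $[-1,1]$, so they form a solution. ■

Apply Lemma 1. The network has $O(m+n)$ vertices, which is at most $v$ when $c_0$ is large, and capacities $O(s)$. The first of the three edges replacing $a_0$ carries only $\alpha_1$, with value $1+2^{-N}$. This proves Theorem 2(b). ■

For Corollary 2 take $s=\Theta(v)$, and lower the capacity of this edge $a$ to 1. The network becomes infeasible, and so is the undirected network obtained from it by Lemma 3. The latter becomes feasible when $c(a)$ is raised by $2^{1-N}$: use the old flow, and let commodity $0$ send $2^{-N}$ backwards along $a$.

By the theorem of Iri [9] and of Onaga and Kakusho [13], an undirected problem is feasible if and only if

$$\sum_{a'} c(a')\mu(a')\ge\sum_hf_h\,\mu(S_h,T_h)$$

for all $\mu$ in the metric cone on its vertices. So a primitive integer vector $\mu$ on some extreme ray violates this inequality, by at least 1. It satisfies the inequality after $c(a)$ is raised. Hence $\mu(a)\ge2^{N-1}=2^{\Omega(v^2)}$.

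In the other direction, an extreme ray is determined by $\binom v2-1$ triangle equalities, each with three coefficients $\pm1$. Cramer's rule and Hadamard's inequality bound its primitive entries by $3^{v^2/4}$. ■

### 2.4. Counting flow polytopes

We prove Theorem 3(b) by counting the linear subspaces parallel to the affine hulls of flow polytopes. Call these their *directions*. The count follows the idea by which Graham, Yao and Yao [7] bounded the number of faces of the metric cone.

**Lemma 8.** *Let $H$ be an integer matrix with $D$ rows whose columns have $\ell_1$-norm at most 3. As $d$ varies, the non-empty sets $\{z\ge0:Hz=d\}$ have at most $2^{5D}$ directions.*

**Proof.** Let $J$ be the set of coordinates that are not identically zero on such a set. Its direction is $\{z:Hz=0,\ z_k=0\text{ for }k\notin J\}$.

Let $\Phi$ be the face of the cone of the columns of $H$ that contains $d$ in its relative interior. A column used with positive weight lies in $\Phi$. Conversely, if a column $H_k$ lies in $\Phi$, so does $d-\eta H_k$ for small $\eta>0$, and then $k\in J$. So $\Phi$ determines $J$.

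The sum of a maximal linearly independent set of columns in $\Phi$ lies in the relative interior of $\Phi$, and therefore determines $\Phi$. It is an integer vector of $\ell_1$-norm at most $3D$. There are at most $2^D\binom{4D}{D}\le2^{5D}$ such vectors. ■

Regard a network with at most $v$ vertices as a complete graph on $v$ vertices, with capacity zero on missing edges. Since terminals are distinct, $s\le v$. So there are at most $2v$ choices of $H$, counting directed and undirected networks. Each has at most $2v^2$ rows and $v^3$ flow variables.

Now consider the systems

$$y'=Ay,\qquad -1\le y,y'\le1,$$

where $A$ is an $m\times m$ zero-one matrix with six ones in each row. They have size $O(m)$, and their $\binom m6^m$ directions are distinct. If a network represents one of them, the direction of the system is obtained from that of the flow polytope by selecting $2m$ coordinates. If all of them are represented on at most $v$ vertices, Lemma 8 gives

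$$\binom m6^m\le 2v\cdot2^{10v^2}\cdot v^{6m}.$$

If $v>m^{2/3}$ there is nothing to prove. Otherwise, since $\binom m6\ge m^5$ for large $m$, we get $m^m\le2v\cdot2^{10v^2}$. Hence $v=\Omega(\sqrt{m\log m})$. ■

## 3. Conclusions

The order $sv$ to which Kapoor and Vaidya reduce the multicommodity flow problem measures the linear programs that the problem contains, up to a factor $\log s$. In the range of Theorem 2 it also gives the worst-case precision, up to a constant.

We have not determined whether the factor $\log s$ is needed for intermediate values of $s$. Corollary 1 is a reduction and gives no unconditional lower bound on running time. Finally, the saving in vertices comes from additional commodities, so it does not settle the question in [5] of a shape-preserving reduction with only two.

## Appendix

### Reduction to standard form

Apply the following steps to Problem LP.

1. Replace each $b_r$ by a variable whose two bounds equal $b_r$.
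2. If the entries in the column of $y$ have at most $k$ bits, add variables $y^{(t)}$, $0\le t<k$, with $y^{(0)}=y$ and $y^{(t)}+y^{(t)}-y^{(t+1)}=0$ for $t<k-1$. Expand the entries in binary. Every equation is now a signed sum of variables, with $O(M)$ terms in all.
3. Introduce partial sums, so that each equation has at most three terms.
4. For each variable $z$ add a variable $z'$ with $z+z'=0$, and replace each term $-z$ by $z'$.
5. If $z$ now occurs $k$ times, add copies $z_1=z,z_2,\dots,z_k$ with $z_t-z_{t+1}=0$, and use a different copy for each occurrence.

The result has $O(M)$ rows and variables. Each variable occurs at most twice with sign $+$ and at most once with sign $-$.

Each variable added in steps 2 to 5 is a linear form in the variables present after step 1, with coefficients of absolute sum $O(MX)$. It can therefore be given redundant bounds $\pm U$ with $U=O(MX^2)$, and the new system represents the old.

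In an $\epsilon$-solution, undoing steps 5 and 4 leaves errors $O(M\epsilon)$. The doublings multiply these by $O(X)$, and an original equation collects $O(M)$ such errors. The original constraints thus hold within $O(M^2X\epsilon)$.
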